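\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cgn}{C_{\mathrm{GN}}}
\newcommand{\Cre}{C_{\mathrm{re}}}
\newcommand{\Cenv}{C_{\mathrm{env}}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\w}{\mathsf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{When Is the Nonlinear Shannon Limit a Capacity?\\ A Four-Wave Mixing Model with Many Synchronized, Phase-Locked Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

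\begin{abstract}
The Gaussian noise (GN) formula of optical communications assumes independent symbols, whereas a capacity must account for all codes. A converse for all codes is proved for the memoryless first-order model of nondegenerate four-wave mixing between $k$ users, with coupling coefficients of size $O(1/k)$. The users share time and phase references, all codebooks are known, and only the average power is constrained. As $k\to\infty$ at fixed power and noise, correlated Gaussian inputs with interference treated as noise achieve the whole capacity region, up to a vanishing gap per user. For equal Kerr couplings on a cyclic frequency grid, the limiting capacity per user is found within one bit at every power. It has three regimes. If the GN formula peaks at a power at least 18 dB above the noise, then the formula is exact up to half that power. When this ratio tends to infinity, the capacity stays at the peak value, the nonlinear Shannon limit, up to a vanishing gap over an ever wider range of higher powers. Above an explicit threshold, where the model no longer describes a fiber accurately, the capacity is exactly $\frac12\log(1+2\,\mathrm{SNR})$.
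\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} 1993, Splett \emph{et al.} \cite{splett} estimated the capacity of a wavelength-division multiplexing (WDM) link by adding the power of the \emph{four-wave mixing} (FWM) products to the power $\sigma^2$ of the amplifier noise. If every user transmits with power $P$, the resulting rate per user is
\begin{align}\label{eq:gn}
\Cgn(P)\triangleq\log\left(1+\frac{P}{\sigma^2+\eta P^3}\right),
\end{align}
where $\eta>0$ measures the nonlinearity. The same expression arises from the \emph{Gaussian noise} (GN) model \cite{poggiolini}. It peaks at $P_*\triangleq(\sigma^2/2\eta)^{1/3}$, and the peak value $C_*\triangleq\log(1+2P_*/3\sigma^2)$ is known as the \emph{nonlinear Shannon limit.}

Agrell \cite{agrell} objected that \eqref{eq:gn} comes from a channel law that changes with the input distribution, and that its derivation ignores the dependence between coded symbols. He proved that the capacity of a \emph{static} channel, whose law is fixed, cannot decrease with power, since surplus power can be spent on rare ``satellite'' symbols. He proved the same for the best rate $C_1$ of an interference channel whose users share one input distribution. Three questions were left open in \cite{agrell}. Does \eqref{eq:gn} have an operational meaning? Is there a coding theorem under which $C_1$ is the largest achievable rate? And can power beyond $P_*$ bring significantly higher rates?

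Later work shows that the answers are delicate. For a three-user FWM model, Agrell and Karlsson \cite{ak} obtained unbounded rates with discrete constellations, whose interference can be detected and subtracted. Ghozlan and Kramer \cite{gk} neutralized cross-phase modulation by interference focusing. Capacity regions of WDM models were studied in \cite{taghavi,ramachandran}. For the discretized nonlinear Schr\"odinger equation, the general upper bound is $\log(1+P/\sigma^2)$ \cite{kyk}, which does not involve the nonlinearity; high-power results for single-user models are given in \cite{yousefi,sefidgaran}. The review \cite{secondini} concluded that no true nonlinear Shannon limit had been demonstrated.

The obstacle is the converse. Users who design their codes jointly may align their interference, and this is hard to exclude even in linear networks. There, treating interference as noise is known to be optimal when the total interference is low \cite{av}, and to be within $\log_2 3k$ bits of optimal under a condition on the link strengths \cite{geng}; see also \cite{nam}. In an FWM channel, phase-locked users can in addition send strong pumps, which turn the cubic coupling into strong linear crosstalk.

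In this paper, we prove a converse for a static, memoryless FWM channel with many users, which allows all such coordination. No random delays, random phases, or peak constraints are assumed. Theorem~\ref{th:coding} shows that, up to a gap that vanishes with the number of users, every code is matched by Gaussian inputs with suitable covariance matrices. Theorem~\ref{th:capacity} carries out the remaining optimization for equal Kerr couplings on a cyclic grid: exactly at high power, exactly at low power if $P_*\ge60\sigma^2$, and within one bit everywhere. For this model, it answers the three questions of \cite{agrell}.

The converse uses Eldan's stochastic localization \cite{eldan}, viewed as side information \cite{elalaoui}, with a martingale embedding in the spirit of \cite{emz}. These are combined with the replacement method of \cite{moo} and with Gaussian integration by parts \cite{np,nr}. The main new steps are a replacement bound that is uniform in the block length and a way to remove the pump-induced crosstalk at a negligible cost in rate.

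\section{Channel Model and Capacity Region}

Logarithms are natural. The operator, Frobenius, and trace norms of a matrix are written $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$, and $\circ$ is the entrywise product. A block of $n$ symbols $X=(X(1),\ldots,X(n))\in\CC^n$ is identified with a vector in $\R^{2n}$.

\begin{definition}\label{def:channel}
Let $\cT_i$ be the set of triples $(a,b,c)$ of users in $\{1,\ldots,k\}$, with $a$ and $b$ unordered, such that $a,b,c,i$ are distinct and $a+b-c\equiv i\pmod k$. An \emph{FWM channel} is a memoryless interference channel
\begin{align}\label{eq:channel}
Y_i=X_i+V_i+Z_i,\qquad V_i\triangleq\sum_{(a,b,c)\in\cT_i}g_{iabc}X_aX_bX_c^*,
\end{align}
where the $Z_i$ are circularly symmetric Gaussian with variance $\sigma^2>0$, independent of the inputs, and the $g_{iabc}$ are complex constants with $|g_{iabc}|\le\gamma/k$.
\end{definition}

This is a $k$-user version of the model in \cite{ak}. It omits the $O(k)$ products with a repeated index, such as self- and cross-phase modulation. An ordinary, noncyclic grid is obtained by setting $g_{iabc}=0$ unless $a+b-c=i$. Since $|\cT_i|\approx k^2/2$, the scaling $1/k$ keeps the FWM power bounded. We will often use that any two users occur together in at most three triples of $\cT_i$.

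The messages are independent, and receiver $i$ observes only $Y_i$. The coefficients and codebooks are known to everyone. The \emph{capacity region} $\cC_k(P)$ is the closure of the set of rate vectors achievable with codewords of average power at most $P$. Requiring exactly $P$ gives the same region, since one symbol can be appended to every codeword \cite[Th.~2]{agrell}.

\begin{definition}
Let $\Gamma=(\Gamma_1,\ldots,\Gamma_k)$ be real $2n\times2n$ covariance matrices. Let $N_i(\Gamma)$ be the covariance matrix of $V_i\in\R^{2n}$ when the input blocks are independent, with mean zero and covariances $\Gamma_j$, and let
\begin{align}\label{eq:r}
r_i(\Gamma)\triangleq\frac1{2n}\log\frac{\det(\frac{\sigma^2}{2}I+N_i(\Gamma)+\Gamma_i)}{\det(\frac{\sigma^2}{2}I+N_i(\Gamma))}.
\end{align}
The \emph{Gaussian region} $\cG_k(P)$ is the closure of the set of rate vectors with $R_i\le r_i(\Gamma)$ for all $i$, for some $n$ and some $\Gamma$ with $\tr\Gamma_j\le nP$ for all $j$.
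\end{definition}

\section{A Single Codebook with Side Information}

A codebook can be far from Gaussian. This section shows that once a little information about the codeword has been revealed, the remaining uncertainty looks Gaussian through any sufficiently noisy channel.

Let $X\in\R^d$ take finitely many values, with $\E\|X\|^2\le d$, and let $S$ be discrete side information. For $L\ge1$, let $s$ be uniform on $[0,1/L]$ and let $(\xi_u)$ be a standard Brownian motion in $\R^d$, independent of each other and of $(X,S)$. We call
\begin{align*}
O\triangleq\big(s,(uX+\xi_u)_{0\le u\le s}\big)
\end{align*}
a \emph{weak observation} of $X$. Put $U\triangleq(S,O)$, $R\triangleq X-\E[X|U]$, and $\Sigma\triangleq\Cov(X|U)$. Given $U$, let $\tilde R$ be zero-mean Gaussian with covariance $\Sigma$.

\begin{lemma}\label{lem:weak}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] $I(X;O|S)\le d/L$ and $\E\|\Sigma\|_2^2\le dL$.
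\item[(b)] Let $S'$ be a function of $(X,S)$ and $\Sigma'\triangleq\Cov(X|U,S')$. Then $\E[\Sigma'|S]\preceq\E[\Sigma|S]$ and $\E\tr(\Sigma-\Sigma')\le2LH(S'|S)$.
\item[(c)] For $0<\delta\le1$, there is a matrix $\Delta=\Delta(U)\succeq0$ with $\E\tr\Delta\le2dL\sqrt\delta$ such that
\begin{align*}
\left|\E\big[f(R+Z/\sqrt\delta)-f(\tilde R+Z/\sqrt\delta)\,\big|\,U\big]\right|\le\tr(M\Delta)
\end{align*}
for every matrix $M$ and smooth $f$ with $-M\preceq\nabla^2f\preceq M$. Here $Z$ is an independent standard Gaussian vector.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $m_u$ and $\Sigma_u$ be the conditional mean and covariance of $X$ given $S$ and the path $y_v=vX+\xi_v$, $v\le u$. The filtering equations \cite{elalaoui} state that $dy_u=m_u\,du+d\omega_u$ and $dm_u=\Sigma_u\,d\omega_u$, where $\omega$ is a Brownian motion in the filtration of the observations. Hence
\begin{align}\label{eq:energy}
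\int_0^\infty\E\|\Sigma_u\|_2^2\,du\le\E\tr\Sigma_0\le d.
\end{align}
By the law of total covariance, $\Sigma_u$ is a supermartingale in the semidefinite order. Also, $I(X;y_u|S)=\frac12\int_0^u\E\tr\Sigma_v\,dv$ \cite{gsv}. This identity and \eqref{eq:energy} give (a). The first claim in (b) is again the law of total covariance, and the second follows from
\begin{align*}
\E\tr(\Sigma-\Sigma')=2L\big[I(X;y_{1/L}|S)-I(X;y_{1/L}|S,S')\big]=2L\,I(S';y_{1/L}|S).
\end{align*}

For (c), we first show that $\Sigma_u$ changes slowly after the random time $s$. Fix $u>0$ and put $A=I+\Sigma_s$, $B=I+\Sigma_{s+u}$, and $C=A^{-1/2}BA^{-1/2}$. The supermartingale property gives $\E\tr C\le d$. It also shows that $\phi(v)\triangleq\E\log\det(I+\Sigma_v)$ is nonincreasing, with values in $[0,d]$. Since $(\sqrt x-1)^2\le x-1-\log x$,
\begin{align*}
\E\|C^{1/2}-I\|_2^2\le-\E\log\det C=L\int_0^{1/L}[\phi(v)-\phi(v+u)]\,dv\le udL.
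\end{align*}
Write $B-A=A^{1/2}(C^{1/2}-I)(C^{1/2}A^{1/2}+A^{1/2})$. H\"older's inequality for Schatten norms, with exponents $4,2,4$, yields
\begin{align*}
\|B-A\|_1\le\|A\|_2^{1/2}\,\|C^{1/2}-I\|_2\,\big(\|B\|_2^{1/2}+\|A\|_2^{1/2}\big).
\end{align*}
By \eqref{eq:energy}, both $\E\|A\|_2^2$ and $\E\|B\|_2^2$ are at most $4dL$. The Cauchy--Schwarz inequality now gives
\begin{align}\label{eq:slow}
\E\|\Sigma_{s+u}-\Sigma_s\|_1\le4dL\sqrt u.
\end{align}

Next, condition on $U$ and consider the martingale
\begin{align*}
x_u\triangleq\frac1\delta\int_0^u\big(I+(\delta-v)\Sigma_{s+v}\big)\,d\omega_{s+v},\qquad0\le u\le\delta.
\end{align*}
By the filtering equations, $x_\delta=(y_{s+\delta}-y_s)/\delta-m_s$, which has the law of $R+Z/\sqrt\delta$. Let $f_u$ be the convolution of $f$ with the zero-mean Gaussian law of covariance $\delta^{-2}\int_u^\delta(I+2(\delta-v)\Sigma_s)\,dv$. Then $f_\delta=f$ and $f_0(0)=\E[f(\tilde R+Z/\sqrt\delta)|U]$. By It\^o's formula for $f_u(x_u)$, the difference in (c) is the conditional expectation of
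\begin{align*}
\frac1{2\delta^2}\int_0^\delta\tr\Big(\nabla^2f_u(x_u)\big[2(\delta-u)(\Sigma_{s+u}-\Sigma_s)+(\delta-u)^2\Sigma_{s+u}^2\big]\Big)du.
\end{align*}
Since $-M\preceq\nabla^2f_u\preceq M$, the inequality in (c) holds with
\begin{align*}
\Delta\triangleq\frac1{2\delta^2}\int_0^\delta\E\big[2(\delta-u)|\Sigma_{s+u}-\Sigma_s|+(\delta-u)^2\Sigma_{s+u}^2\,\big|\,U\big]du,
\end{align*}
where $|\cdot|$ is the matrix absolute value. By \eqref{eq:energy} and \eqref{eq:slow}, $\E\tr\Delta\le\frac{16}{15}dL\sqrt\delta+\frac16dL\delta\le2dL\sqrt\delta$.
\end{IEEEproof}

For random vectors $A,B\in\R^d$ with finite second moments, let $\zeta(A,B)$ be the supremum of $|\E f(A)-\E f(B)|$ over smooth $f$ with $\|\nabla^2f\|\le1$. Let $\w(A,B)^2$ be the infimum of $\E\|A-B\|^2$ over all couplings. Bo{\l}botowski and Bouchitt\'e \cite[Th.~3.1]{bb} proved that in every dimension
\begin{align}\label{eq:bb}
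\w(A,B)^2\le4\,\zeta(A,B).
\end{align}
To pass from $\w$ to entropy, we use the following variant of a result by Polyanskiy and Wu \cite{pw}.

\begin{lemma}\label{lem:entropy}
If $Z$ is an independent Gaussian vector with covariance $vI$ and $\w=\w(A,B)$, then
\begin{align*}
|h(A+Z)-h(B+Z)|\le\w\sqrt{d/v}+\w^2/2v.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $e^{-\varphi}$ be the density of $B+Z$. Then $\nabla^2\varphi\preceq I/v$, and $\nabla\varphi(B+Z)=\E[Z|B+Z]/v$ has second moment at most $d/v$. Since $h(A+Z)\le\E\varphi(A+Z)$ and $h(B+Z)=\E\varphi(B+Z)$, a Taylor expansion under an optimal coupling bounds $h(A+Z)-h(B+Z)$. Exchanging $A$ and $B$ completes the proof.
\end{IEEEproof}

\section{Interference Channels with Many Users}

The main result for general couplings is that the capacity region and the Gaussian region merge as the number of users grows.

\begin{theorem}[Coding Theorem]\label{th:coding}
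There are an absolute constant $\alpha>0$ and numbers $\epsilon_k=O(k^{-\alpha})$, with an implied constant depending only on $P$, $\sigma^2$, and $\gamma$, such that every FWM channel has the following properties.
\begin{enumerate}
\item[(a)] Let $n$ be arbitrary, and let $X_1,\ldots,X_k\in\CC^n$ be independent and take finitely many values, with $\E\|X_j\|^2\le nP$. Then there are covariance matrices $\Gamma_j$ with $\tr\Gamma_j\le nP$, in which every symbol has variance at most $k^{1/8}P$, such that
\begin{align*}
\frac1nI(X_i;Y_i)\le r_i(\Gamma)+\epsilon_k,\qquad i=1,\ldots,k.
\end{align*}
\item[(b)] $\cG_k(P)\subseteq\cC_k(P)$, and every vector in $\cC_k(P)$ is within $\epsilon_k$, in each coordinate, of a vector in $\cG_k(P)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Random coding with independent Gaussian blocks of covariance $\Gamma_j$, treating interference as noise, achieves the rates $I(X_i;Y_i)/n$. These are at least $r_i(\Gamma)$, because $V_i+Z_i$ is independent of $X_i$ and Gaussian noise is the worst noise of a given covariance for a Gaussian input. The rest of (b) follows from (a) and Fano's inequality.

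To prove (a), rescale so that $P=1$. We may assume that $k$ is large. Let $L\triangleq k^\alpha$, where $\alpha\le1/16$ will be chosen at the end. We write $x\lesssim y$ for $x=O(y)$, and $\Ot(y)$ for $O(L^cy)$ with an absolute exponent $c$ that does not depend on $\alpha$. No implied constant depends on $n$, $k$, or the inputs. Note that $\log k\lesssim L$.

\emph{Step 1: Revealing the large symbols.} Tile $\CC$ with squares of diameter $L$, one of them centered at the origin, and let $D_j$ list the squares that contain the symbols of $X_j$. The integer index $q$ of a real coordinate $x$ satisfies $|q|\le8x^2/L^2$, and $H(q)\lesssim(\E|q|)^{1/2}$ for any integer-valued variable. Hence $H(D_j)\lesssim n/L$. Let $D\triangleq(D_1,\ldots,D_k)$, $\mu_j\triangleq\E[X_j|D_j]$, and $W_j\triangleq X_j-\mu_j$. Given $D$, the $W_j$ are independent with mean zero, and $|W_j(t)|\le L$. With $O_j$ a weak observation of $X_j$, define
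\begin{align*}
\Gamma_j^D\triangleq\E[\Cov(X_j|D_j,O_j)\,|\,D_j],\qquad\Gamma_j\triangleq\E\Gamma_j^D.
\end{align*}
Then $\tr\Gamma_j\le n$, and every symbol has variance at most $L^2\le k^{1/8}$.

Fix a receiver $i$. Substituting $X_j=\mu_j+W_j$ gives $V_i=V^{(0)}+V^{(1)}+V^{(2)}+V^{(3)}$, where $V^{(m)}$ has degree $m$ in the $W_j$. Let $\beta(t)\triangleq k^{-1}\sum_{j\ne i}|\mu_j(t)|^2$, so that $\sum_t\E\beta(t)\le n$. Every partial sum of the terms in this expansion of $V_i(t)$ has magnitude
\begin{align}\label{eq:crude}
O\big(k^3(1+\beta(t))^{3/2}\big).
\end{align}
Call slot $t$ \emph{bad} if $\beta(t)>L^2$. By the chain rule and the maximum-entropy bound, the outputs in the bad slots add at most
\begin{align*}
\E\sum_{t\text{ bad}}O\big(\log k+\log(1+\beta(t))\big)\lesssim\frac{n\log k}{L^2}\lesssim\frac nL
\end{align*}
to the information that the other outputs carry about $X_i$ given $D$. We therefore set $V^{(2)}(t)=0$ in the bad slots, and denote the resulting interference and output by $V'$ and $Y'$. Then
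\begin{align}\label{eq:step1}
I(X_i;Y_i)\le H(D_i)+I(X_i;Y_i|D)\le I(X_i;Y'|D)+O(n/L).
\end{align}

\emph{Step 2: Revealing the linear crosstalk.} The power of $V^{(1)}$ may grow with $k$, but $V^{(1)}$ is a sum of single-user terms. Partition the users $j\ne i$ into \emph{groups} $J$ of sizes between $\lceil L^8\rceil$ and $2\lceil L^8\rceil$. Let $S_J$ be the sum of the terms of $V^{(1)}$ that contain a factor $W_j$ with $j\in J$, rounded in each real coordinate to a multiple of $1/k$. By \eqref{eq:crude},
\begin{align}\label{eq:sketch}
H(S_J|D)\lesssim n\log k\lesssim nL.
\end{align}
Let $V^\circ$ be $V^{(2)}+V^{(3)}$ without the terms that have two factors $W_j$ from the same group. These terms come from $\Ot(k)$ triples. Given $D$, monomials in different sets of users are orthogonal, and at most three terms share the same set. Since $\E\|\mu_j\|^2\le n$, the deleted terms have expected energy $\Ot(n/k)$. The rounding errors add up to $O(L^{-8})$ per slot. Thus
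\begin{align}\label{eq:step2}
\E\Big\|V'-V^{(0)}-\sum_JS_J-V^\circ\Big\|^2\lesssim n/L^2+\Ot(n/k).
\end{align}

For each group, $V^\circ=A_JW_J+b_J$, where $W_J\triangleq(W_j)_{j\in J}$, and $A_J$ and $b_J$ depend only on $D$ and the other groups. The matrix $A_J$ acts on each slot separately, with blocks $A_J(t)$. We claim that
\begin{align}\label{eq:gain}
\E\big[\|A_J(t)\|^4\,\big|\,D\big]=\Ot(k^{-2}),
\end{align}
even if the group vectors are replaced by any vectors that, given $D$, are independent, have mean zero, and have entries with fourth moments $O(L^4)$. Indeed, an entry of $A_J(t)$ is a sum of linear and quadratic monomials, whose squared coefficients add up to $\Ot(1/k)$ because $V^{(2)}$ vanishes in the bad slots. Collect them into terms $\chi_e$ indexed by sets $e$ of one or two groups, each with $\Ot(1)$ monomials. Every $\chi_e$ has mean zero in each of its groups. Two applications of Burkholder's and Minkowski's inequalities give $(\E|\sum_e\chi_e|^4)^{1/2}\lesssim\sum_e(\E|\chi_e|^4)^{1/2}=\Ot(1/k)$, conditionally on $D$.

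\emph{Step 3: Gaussian inputs.} Take independent weak observations $O_J$ of the group inputs $X_J$, and let $U$ consist of $D$, $O_i$, and all pairs $(S_J,O_J)$. The groups and user $i$ are independent given $D$, and also given $U$. By Lemma~\ref{lem:weak}(a),
\begin{align}\label{eq:step3a}
I(X_i;Y'|D)\le I(X_i;Y'|U)+O(n/L).
\end{align}
Apply Lemma~\ref{lem:weak} to each $X_J$, with side information $(D,S_J)$ and $\delta=k^{-1/2}$. This defines $R_J$, $\Sigma_J$, $\Delta_J$, and $\tilde R_J$, where the $\tilde R_J$ are drawn independently given $U$. We have $W_J=\nu_J+R_J$ with $\nu_J\triangleq\E[W_J|U]$. The symbols of $\nu_J$ and $R_J$ are bounded by $L$, and
\begin{align}\label{eq:sigma}
\E\|\Sigma_J\|_2^2=\Ot(n),\qquad\E\tr\Delta_J=\Ot(n\sqrt\delta).
\end{align}
Split $Z_i=Z'+Z''$ into independent Gaussian vectors with covariance $vI$, $v=\sigma^2/4$. From now on, $\zeta$ and $\w$ refer to conditional laws given $U$.

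Replace $R_J$ by $\tilde R_J$ in $V^\circ$, one group at a time. In the step for group $J$, the vector has the form $b+Ar$, with $A=A_J$ and $r\in\{R_J,\tilde R_J\}$. Write $A=A'+A''$, where $A'$ retains the blocks with $\|A(t)\|^2\le v\delta$. Let $\|\nabla^2f\|\le1$, and condition on $U$ and the other groups. Since $r$ has mean zero, so has $\langle\nabla f(b+Z'),A''r\rangle$, and therefore
\begin{align*}
\big|\E[f(b+Z'+Ar)-f(b+Z'+A'r)]\big|\le\E\big[\|A'r\|\,\|A''r\|+\|A''r\|^2/2\big].
\end{align*}
Moreover, $Z'$ has the law of $A'Z/\sqrt\delta$ plus an independent Gaussian vector, with $Z$ standard Gaussian. By Lemma~\ref{lem:weak}(c), the two values of $\E f(b+Z'+A'r)$ differ by at most $\tr(A^{\mathsf T}A\Delta_J)$.

These bounds do not depend on $f$. Given $D$, the matrix $A$ is independent of $(r,\Delta_J)$. By \eqref{eq:gain} and \eqref{eq:sigma}, $\E\|A'r\|^2=\Ot(n/k)$, $\E\|A''r\|^2=\Ot(n/(k^2\delta))$, and $\E\tr(A^{\mathsf T}A\Delta_J)=\Ot(n\sqrt\delta/k)$. Summing over the groups,
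\begin{align}\label{eq:step3}
\E\,\zeta\big(V^\circ(\nu+R)+Z',\,V^\circ(\nu+\tilde R)+Z'\big)=\Ot(nk^{-1/4}).
\end{align}

\emph{Step 4: Gaussian interference.} Write $V^\circ(\nu+\tilde R)=F+Q$, where $F$ is the part of degree three in $\tilde R$. Let $\partial_J$ denote the Jacobian with respect to $\tilde R_J$. Then $F=\frac13\sum_J(\partial_JF)\tilde R_J$, and $\partial_JF$ does not depend on $\tilde R_J$. For $\Psi\in\{F,Q\}$, define
\begin{align*}
\tau_\Psi\triangleq\frac13\sum_J(\partial_J\Psi)\,\Sigma_J\,(\partial_JF)^{\mathsf T}.
\end{align*}
Gaussian integration by parts gives $\E[\tau_\Psi|U]=\E[\Psi F^{\mathsf T}|U]$, which equals $\Cov(F|U)$ for $\Psi=F$ and zero for $\Psi=Q$. Let $\bar V$ be an independent zero-mean Gaussian vector with covariance $N_i=N_i(\Gamma)$. Integrating by parts again, given $U$,
\begin{align*}
\frac{d}{d\theta}\E f\big(Q+\sqrt\theta F+\sqrt{1-\theta}\,\bar V+Z'\big)=\frac12\E\tr\big(\nabla^2f\,(\tau_F-N_i+\theta^{-1/2}\tau_Q)\big).
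\end{align*}
Consequently,
\begin{align}\label{eq:step4}
\E\,\zeta(Q+F+Z',\,Q+\bar V+Z')\le\E\|\tau_F-N_i\|_1+\E\|\tau_Q\|_1.
\end{align}

We now show that $\tau_\Psi$ is close to its conditional mean. Write $\Psi=\sum_e\Psi_e$, where $\Psi_e$ collects the monomials whose factors $\tilde R$ come from the set of groups $e$. Let $q_e(t)$ be the sum of the absolute values of the coefficients of $\Psi_e(t)$. For $\Psi=F$, we have $q_e(t)=\Ot(1/k)$, and any two groups lie in $\Ot(1)$ sets $e$ with $F_e\ne0$. For both choices of $\Psi$, the sum $\sum_{e\ni J}q_e(t)^2$ is independent of $\Sigma_J$ given $D$, and
\begin{align}\label{eq:influence}
\E\Big[\sum_{e\ni J}q_e(t)^2\,\Big|\,D\Big]=\Ot(1/k).
\end{align}
For the linear terms of $Q$, this is \eqref{eq:gain} applied to the vectors $\nu_J$. A quadratic coefficient is a sum of at most three terms of size $O((|\mu_a(t)|+L)/k)$, with $\mu_a(t)$ absent in bad slots, so these terms also satisfy \eqref{eq:influence}.

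The $(t,t')$ block of $3\tau_\Psi$ is the sum of the terms
\begin{align*}
T_{J,e,e'}\triangleq\partial_J\Psi_e(t)\,\Sigma_J(t,t')\,\partial_JF_{e'}(t')^{\mathsf T},\qquad J\in e\cap e'.
\end{align*}
Given $U$, such a term has second moment $\Ot(q_e(t)^2\|\Sigma_J(t,t')\|_2^2/k^2)$. We distinguish two kinds of terms.
\begin{itemize}
\item Suppose that $e\cap e'=\{J\}$. The term is odd in $\tilde R_{J'}$ for each $J'$ in the symmetric difference of $e$ and $e'$, and it depends on no other $\tilde R_{J'}$. Terms with different symmetric differences are thus uncorrelated. A given symmetric difference arises from $\Ot(1)$ terms, because two of its at most four groups form $e'\setminus\{J\}$ and leave $\Ot(1)$ choices for $J$. For each $(J,e)$, there are $\Ot(k)$ choices of $e'$.
\item Suppose that $|e\cap e'|\ge2$. For each $(J,e)$, there are $\Ot(1)$ choices of $e'$. Each group occurs in $\Ot(k)$ terms of this kind, so each term is independent of all but $\Ot(k)$ of the others.
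\end{itemize}
In both cases, the conditional variance of the sum is $\Ot(1/k)\sum_J\|\Sigma_J(t,t')\|_2^2\sum_{e\ni J}q_e(t)^2$. Summing over $(t,t')$ and using \eqref{eq:sigma} and \eqref{eq:influence} gives $\E\|\tau_\Psi-\E[\tau_\Psi|U]\|_2^2=\Ot(n/k)$. Since the matrices have size $2n$,
\begin{align}\label{eq:tau}
\E\|\tau_F-\Cov(F|U)\|_1+\E\|\tau_Q\|_1=\Ot(nk^{-1/2}).
\end{align}

\emph{Step 5: Identifying the covariance.} We have $\Cov(F|U)=\cN(\Sigma)\triangleq\sum_e\cN_e(\Sigma)$, where $\cN_e(\Sigma)$ is the covariance of $F_e$ at independent zero-mean group vectors with covariances $\Sigma_J$. The map $\cN_e$ is linear in each of its three arguments and preserves positive semidefiniteness. For arguments with entries bounded by $L^2$, changing $\Sigma_J$ to $\Sigma_J'$ changes $\cN$ by $\Ot(1/k)\|\Sigma_J-\Sigma_J'\|_2$ in Frobenius norm.

Put $\bar\Sigma_J\triangleq\E[\Sigma_J|D]$, and let $\Gamma_J^D$ and $\Gamma_J$ be block diagonal with blocks $\Gamma_j^D$ and $\Gamma_j$, $j\in J$. The $\Sigma_J$ are independent given $D$. The $\Gamma_J^D$ are independent, with $\E\|\Gamma_J^D\|_2^2=\Ot(n)$ by Lemma~\ref{lem:weak}(a). The Efron--Stein inequality, applied to each family, gives mean squared Frobenius errors $\Ot(n/k)$, and hence
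\begin{align}\label{eq:lln}
\E\|\cN(\Sigma)-\cN(\bar\Sigma)\|_1+\E\|\cN(\Gamma^D)-\cN(\Gamma)\|_1=\Ot(nk^{-1/2}).
\end{align}

By Lemma~\ref{lem:weak}(b) and \eqref{eq:sketch}, $\Lambda_J\triangleq\Gamma_J^D-\bar\Sigma_J\succeq0$ and $\sum_J\E\tr\Lambda_J\lesssim nk/L^6$. By telescoping,
\begin{align*}
0\preceq\cN(\Gamma^D)-\cN(\bar\Sigma)\preceq\sum_J\sum_{e\ni J}\cN_e(\Lambda_J,\Gamma^D),
\end{align*}
where the two arguments other than $\Lambda_J$ are taken from $\Gamma^D$. The inner sum is the covariance of $(\partial_JF)x$, where $x$ has covariance $\Lambda_J$ and the users outside $J$ are independent of $x$ and of each other. Its monomials are orthogonal for different pairs of outside users. Each pair occurs in at most three triples, and each user in $O(k)$ triples. The trace of the inner sum is therefore $O(L^4/k)\tr\Lambda_J$, with no dependence on the group size, and
\begin{align}\label{eq:loss}
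\E\|\cN(\Gamma^D)-\cN(\bar\Sigma)\|_1\lesssim n/L^2.
\end{align}
Finally, $N_i-\cN(\Gamma)$ is the covariance of the cubic terms deleted in Step 2, and its trace is $\Ot(n/k)$.

\emph{Step 6: Conclusion.} Let $Q'\triangleq V^{(0)}+\sum_JS_J+Q$. Combining \eqref{eq:bb}, \eqref{eq:step2}, \eqref{eq:step3}, \eqref{eq:step4}, and \eqref{eq:tau}--\eqref{eq:loss},
\begin{align*}
\E\,\w(V'+Z',\,Q'+\bar V+Z')^2\lesssim n/L^2+\Ot(nk^{-1/4}),
\end{align*}
which is $O(n/L^2)$ if $\alpha$ is a small enough absolute constant. Given $U$, both vectors are independent of $X_i$, so adding $X_i$ to them does not increase $\w$. Two applications of Lemma~\ref{lem:entropy} with the noise $Z''$ give
\begin{align*}
I(X_i;Y'|U)&\le I(X_i;X_i+Q'+\bar V+Z_i|U)+O(n/L)\\
&\le I(X_i;X_i+\bar V+Z_i|U)+O(n/L)\\
&\le n\,r_i(\Gamma)+O(n/L).
\end{align*}
The second line is data processing. The third is the maximum-entropy bound, since $\E\Cov(X_i|U)=\Gamma_i$. Together with \eqref{eq:step1} and \eqref{eq:step3a}, this proves (a).
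\end{IEEEproof}

Intuitively, a pump can amplify linear combinations of the interfering symbols, but it cannot amplify the cubic part of the interference. The linear combinations are revealed to the receiver one group at a time. This keeps the groups independent and discloses almost nothing about a typical user, so the cubic part remains as Gaussian noise.

\section{The Uniform Kerr Channel}

In this section, the optimization in $\cG_k(P)$ is carried out for the channel that corresponds to \eqref{eq:gn}.

\subsection{Achievable Rates}

\begin{definition}
The \emph{uniform Kerr channel} is the FWM channel with $g_{iabc}=\sqrt{-1}\,\sqrt{2\eta}/k$ for all $i$ and all triples in $\cT_i$. Its largest sum rate divided by $k$ is denoted by $C^{(k)}(P)$, and $C(P)\triangleq\limsup_{k\to\infty}C^{(k)}(P)$.
\end{definition}

The coefficients are imaginary because the Kerr effect is a phase rotation. The cyclic grid arises when the whole WDM signal is sampled at its Nyquist rate, and it makes all users equivalent.

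Independent, circularly symmetric Gaussian symbols give $\E|V_i|^2\le\eta P^3$ and achieve $\Cgn(P)$. Real symbols make $V_i$ imaginary, so real Gaussian symbols achieve
\begin{align*}
\Cre(P)\triangleq\frac12\log\left(1+\frac{2P}{\sigma^2}\right).
\end{align*}
This is the alignment example of Cadambe and Jafar \cite{cj}, and it is related to phase-conjugated twin waves \cite{liu}. Let $\Cenv$ be the smallest concave function on $[0,\infty)$ that lies above both $\Cgn$ and $\Cre$. By time sharing, $C^{(k)}(P)\ge\Cenv(P)$ for every $k$. The function $\Cenv$ is nondecreasing, so it also lies above the flattened GN curve
\begin{align*}
\bar C(P)\triangleq\Cgn(\min\{P,P_*\}),
\end{align*}
which is concave and satisfies $\bar C\ge\Cgn$.

\subsection{Determinant Inequalities}

By rescaling, we may set $\sigma^2=1$ in the proofs. For a Hermitian $d\times d$ matrix $K\succeq0$ with diagonal entries $p_t$, and a diagonal matrix $\Theta$ with entries $\pm1$, let
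\begin{align*}
G\triangleq\eta\,\Theta(K\circ\bar K)\Theta,\qquad N\triangleq K\circ G,\qquad\Phi(K)\triangleq\log\frac{\det(I+N+K)}{\det(I+N)},
\end{align*}
where $\bar K$ is the entrywise conjugate. Both $G$ and $N$ are positive semidefinite, with diagonal entries $\eta p_t^2$ and $\eta p_t^3$. A subscript $T$ denotes the principal submatrix on an index set $T$.

\begin{lemma}\label{lem:reduce}
$C(P)\le\sup\Phi(K)/d$, where the supremum is over all $d$, $\Theta$, and $K$ with $\tr K\le dP$.
\end{lemma}

\begin{IEEEproof}
Take $\Gamma$ from Theorem~\ref{th:coding}(a). For a zero-mean $X_j$ with covariance $\Gamma_j$, let $K_j$ be the complex covariance matrix of $(X_j,X_j^*)\in\CC^{2n}$. In these coordinates, $2n\,r_i(\Gamma)=\log\det(I+M_i+K_i)-\log\det(I+M_i)$, where $M_i$ is the covariance of $(V_i,V_i^*)$. With $\Theta_0=\diag(I_n,-I_n)$, define
\begin{align*}
M_i'\triangleq\frac\eta{k^2}\sum_{a,b=1}^k\Theta_0\,(K_a\circ K_b\circ\bar K_{a+b-i})\,\Theta_0,
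\end{align*}
with indices modulo $k$. The matrices $M_i$ and $M_i'$ differ by $O(k)$ terms. These come from repeated indices and, for even $k$, from distinct triples on the same three users. Each has trace norm $O(nk^{3/8-2})$. Since the difference of log-determinants is $1$-Lipschitz in $M_i$ in trace norm, replacing $M_i$ by $M_i'$ changes $r_i$ by $O(k^{-5/8})$.

Let $K$ be the block circulant matrix of size $d=2nk$ whose $(u,u')$ block is $k^{-1}\sum_jK_je^{2\pi\sqrt{-1}\,j(u-u')/k}$, and let $\Theta=I_k\otimes\Theta_0$. The discrete Fourier transform takes $K$ to $\bigoplus_iK_i$ and $N$ to $\bigoplus_iM_i'$. Thus $\tr K\le dP$, and the average of the $r_i$ is $\Phi(K)/d+O(k^{-5/8})$.
\end{IEEEproof}

The next two lemmas treat strong and weak nonlinearity. Both use the following fact \cite{bapat}: if $A$ is Hermitian and $S\succeq0$ has unit diagonal, then the eigenvalues of $A\circ S$ are majorized by those of $A$. The first lemma follows arguments known for the linear two-user interference channel \cite{nair,zhao}.

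\begin{lemma}\label{lem:strong}
If $\eta p_t^2\ge c>0$ for all $t$, then there are $x_1,\ldots,x_d\ge0$ with sum $\tr K$ such that
\begin{align*}
\Phi(K)\le\sum_{\ell=1}^d\max\left\{\log\left(1+\frac{x_\ell}{1+cx_\ell}\right),\ \Cre(x_\ell)\right\}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\kappa_1\ge\cdots\ge\kappa_d$ be the eigenvalues of $K$. For $z\in[0,\infty)^d$, let $\phi(z)$ be the maximum of $\sum_\ell\log(1+\kappa_\ell/(1+z_{\pi(\ell)}))$ over permutations $\pi$. The function $\phi$ is symmetric, convex, and nonincreasing, and the maximum is attained when $z$ is sorted increasingly. Fiedler's inequality \cite{fiedler} states that the determinant of a sum of two positive semidefinite matrices is at most the product of the sums of their oppositely ordered eigenvalues. Hence $\Phi(K)\le\phi(z)$, where $z$ lists the eigenvalues of $N$.

Write $N=E(K\circ S)E$, where $E=\diag(\sqrt\eta\,p_t)$ and $S\succeq0$ has unit diagonal. The ordered eigenvalues of $N$ are at least $c$ times those of $K\circ S$, and the latter are majorized by $\kappa$. Thus
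\begin{align*}
\Phi(K)\le\phi(c\kappa)=\frac12\sum_{\ell=1}^d\log\rho(\kappa_\ell,\kappa_{d+1-\ell}),\qquad\rho(x,y)\triangleq\frac{(1+x+cy)(1+y+cx)}{(1+cx)(1+cy)}.
\end{align*}
For fixed $x+y$, the numerator and denominator of $\rho$ are affine in $xy$. So $\rho$ is largest either at $x=y$ or at $xy=0$. The claim follows with $x_\ell=(\kappa_\ell+\kappa_{d+1-\ell})/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
Suppose that $p_t\le p$ for all $t$, where $\eta p^2(1+\eta p^3)(2+\eta p^3)\le1$. Then $\Phi(K)\le\sum_t\Cgn(p_t)$.
\end{lemma}

\begin{IEEEproof}
Put $c=\eta p^2$, $m=\eta p^3$, $z_t=1+\eta p_t^3$, and $y_t=z_t+p_t$. Scale $I+N+K$ and $I+N$ to have unit diagonal, and call the results $I+A$ and $I+B$. With $\psi(x)\triangleq x-\log(1+x)$,
\begin{align*}
\Phi(K)=\sum_t\Cgn(p_t)-\tr\psi(A)+\tr\psi(B),
\end{align*}
so it suffices to show that $\tr\psi(B)\le\tr\psi(A)$.

The eigenvalues of $B$ are at least $x_0\triangleq-m/(1+m)$. Let $\tilde\psi$ equal $\psi$ on $[x_0,\infty)$ and continue along the tangent below $x_0$. Then $\tilde\psi$ is convex, $\tilde\psi\le\psi$, and
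\begin{align}\label{eq:reflect}
\tilde\psi\left(-\frac x{1+m}\right)\le\psi(x),\qquad x\ge x_0.
\end{align}
For $x<0$, this follows from $\psi(|x|)\le\psi(x)$. For $x\ge0$, the derivative of the left side is $x/((1+m)(1+m-x))$ if $x\le m$ and $m/(1+m)$ otherwise, which is at most $\psi'(x)=x/(1+x)$.

Let $S_{tu}\triangleq G_{tu}\sqrt{y_ty_u/(z_tz_u)}$. Comparing entries shows that $B+B\circ G=A\circ S$. The matrix $S$ is positive semidefinite, with diagonal at most $a\triangleq c+m/(1+m)$, and the hypothesis says that $c(1+m)\le1-a$. In the convex combination
\begin{align*}
B=a\left(A\circ\frac Sa\right)+(1-a)\left(\frac{-B}{1+m}\circ\frac{(1+m)G}{1-a}\right),
\end{align*}
both multipliers are therefore positive semidefinite with diagonal at most one. Since $A$ and $B$ have zero diagonal, these diagonals can be raised to one without changing the products. Convexity of $\tr\tilde\psi$, majorization, and \eqref{eq:reflect} give
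\begin{align*}
\tr\psi(B)=\tr\tilde\psi(B)\le a\tr\psi(A)+(1-a)\tr\psi(B),
\end{align*}
which proves the lemma.
\end{IEEEproof}

The last lemma separates slots of different power.

\begin{lemma}\label{lem:split}
For any partition of the indices into $T$ and $T'$ and any $\lambda\ge1$,
\begin{align}
\Phi(K)&\le\Phi(K_T)+\sum_{t\in T'}\log(1+p_t+\eta p_t^3),\label{eq:split1}\\
\Phi(K)&\le\Phi(K_T)+\Phi(K_{T'})+|T'|\log\lambda+\sum_{t\in T}\log(1+\eta p_t^3/\lambda).\label{eq:split2}
\end{align}
\end{lemma}

\begin{IEEEproof}
By Fischer's inequality, $\det(I+N+K)$ is at most the product of its principal minors on $T$ and $T'$. Hadamard's inequality and $\det(I+N)\ge\det(I+N_T)$ then give \eqref{eq:split1}.

For \eqref{eq:split2}, write $\det(I+N)=\det(I+N_{T'})\det M$. The Schur complement $M\succeq I$ differs from $I+N_T$ by a matrix of rank at most $|T'|$. By interlacing, $\det(I+N_T)/\det M$ is at most the product of the $\min\{|T|,|T'|\}$ largest eigenvalues of $I+N_T$. Since $1+x\le\lambda(1+x/\lambda)$, this product is at most $\lambda^{|T'|}\det(I+N_T/\lambda)$. Hadamard's inequality completes the proof.
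\end{IEEEproof}

\subsection{Channel Capacity}

\begin{theorem}[Capacity per User]\label{th:capacity}
The uniform Kerr channel has the following properties.
\begin{enumerate}
\item[(a)] For all $P$, $\eta$, and $\sigma^2$, $\Cenv(P)\le C(P)\le\Cenv(P)+\log2$.
\item[(b)] If $P_*\ge60\sigma^2$ and $P\le P_*/2$, then $C^{(k)}(P)\to\Cgn(P)$ as $k\to\infty$.
\item[(c)] If $P_*/\sigma^2\to\infty$ and $P=o(P_*^2/\sigma^2)$, then $C(P)-\bar C(P)\to0$.
\item[(d)] If $1+2P/\sigma^2\ge e\,(2+2^{1/3}P_*/\sigma^2)^2$, then $C^{(k)}(P)\to\Cre(P)$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The lower bounds hold for every $k$, so by Lemma~\ref{lem:reduce} it remains to bound $\Phi(K)/d$ when $\tr K\le dP$. Let $p_0\triangleq\eta^{-1/3}=2^{1/3}P_*$, and note that $e^{C_*}=1+2P_*/3\ge1+p_0/2$.

(a) Apply \eqref{eq:split1} with $T=\{t:p_t\ge p_0\}$, and Lemma~\ref{lem:strong} to $K_T$ with $c=1/p_0$. This gives $\Phi(K)\le\sum_{\ell=1}^du(x_\ell)$ for some $x_\ell\ge0$ with sum at most $dP$, where
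\begin{align*}
u(x)\triangleq\max\{\log(2+\min\{x,p_0\}),\ \Cre(x)\}.
\end{align*}
For $x\le P_*$, we have $2+x\le2(1+2x/3)\le2e^{\Cgn(x)}$. For $x\ge P_*$, we use $2+p_0\le2e^{C_*}$. Hence $u\le\Cenv+\log2$, and Jensen's inequality gives (a).

(b) Apply \eqref{eq:split1} with $T=\{t:p_t\le2P_*\}$. Lemma~\ref{lem:small} applies to $K_T$, because at $p=2P_*$ its condition reads $60/P_*\le1$. Let $\ell_P$ be the tangent to $\bar C$ at $P$. It is increasing and lies above $\Cgn$. It thus suffices to show that
\begin{align}\label{eq:tangent}
\log(1+x+\eta x^3)\le\ell_P(x),\qquad x\ge2P_*,
\end{align}
since then $\Phi(K)\le\sum_t\ell_P(p_t)\le d\,\Cgn(P)$. By concavity, the worst case is $P=P_*/2$. There, $\Cgn(P)=\log(1+8P_*/17)$, and the slope is $(224/289)/(1+8P_*/17)\ge3/(2P_*)$. At $x=2P_*$, the left side of \eqref{eq:tangent} exceeds $\Cgn(P)$ by at most $\log5$, and the right side by at least $9/4$. For larger $x$, the left side has slope at most $3/x\le3/(2P_*)$. This proves \eqref{eq:tangent}.

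(c) Fix $\lambda\ge512$, and let $m_t\triangleq\eta p_t^3$ and $T=\{t:m_t\le\lambda^2\}$. Assume that $p_0\ge\lambda^{4/3}(1+\lambda^2)(2+\lambda^2)$. Then Lemma~\ref{lem:small} applies to $K_T$, Lemma~\ref{lem:strong} applies to $K_{T'}$ with $c=\lambda^{4/3}/p_0$, and
\begin{align}\label{eq:room}
1+\lambda+2p_0\lambda^{-1/3}\le1+p_0/2\le e^{C_*}.
\end{align}
Insert both lemmas into \eqref{eq:split2}. An index $t\in T$ contributes $\Cgn(p_t)+\log(1+m_t/\lambda)$. If $m_t\le\sqrt\lambda$, this is at most $\bar C(p_t)+\lambda^{-1/2}$. Otherwise $p_t\ge P_*$, and the contribution is at most
\begin{align*}
\log\big[(1+p_0m_t^{-2/3})(1+m_t/\lambda)\big]\le C_*=\bar C(p_t)
\end{align*}
by \eqref{eq:room}. Each of the $|T'|$ remaining terms is at most
\begin{align*}
\max\left\{\log(\lambda+\lambda/c),\ \tfrac12\log\big(\lambda^2(1+2x_\ell)\big)\right\}\le C_*+\frac{2\lambda^2(1+2x_\ell)}{p_0^2},
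\end{align*}
by \eqref{eq:room} and $\log y\le y$. Since $\bar C(p_t)=C_*$ on $T'$, Jensen's inequality yields
\begin{align*}
C(P)\le\bar C(P)+\lambda^{-1/2}+2\lambda^2(1+2P)/p_0^2.
\end{align*}
The last term vanishes in the stated limit, and $\lambda$ can be taken arbitrarily large.

(d) The tangent to $\Cre$ at $P$ is increasing, and its value at zero exceeds $\Cre(P)-1/2\ge\log(2+p_0)$. It therefore lies above the function $u$ of part (a), which gives $\Phi(K)\le d\,\Cre(P)$.
\end{IEEEproof}

The theorem also gives an operational meaning to the quantity $C_1(P)$ of \cite[Sec.~IV-B]{agrell}, the supremum of the single-letter mutual information $I(X_1;Y_1)$ when all users apply the same distribution of power $P$.

\begin{corollary}\label{cor:c1}
For the uniform Kerr channel, $\limsup_{k\to\infty}|C^{(k)}(P)-C_1(P)|$ equals zero under the conditions of Theorem~\ref{th:capacity}(b) or (d), and it tends to zero under those of (c).
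\end{corollary}

\begin{IEEEproof}
By cyclic symmetry, all users achieve $I(X_1;Y_1)$ simultaneously, so $C_1\le C^{(k)}$. Gaussian inputs give $C_1\ge\max\{\Cgn,\Cre\}$. Since $C_1$ is nondecreasing \cite[Th.~4]{agrell}, also $C_1\ge\bar C$. The claim now follows from Theorem~\ref{th:capacity}.
\end{IEEEproof}

\subsection{Numerical Example}

Let $P_*=150\sigma^2$, so that the nonlinear Shannon limit is $6.66$ bits. The GN formula is the exact many-user capacity at least up to $P/\sigma^2=18.7$ dB, where it gives about $6.15$ bits. Real signaling passes the nonlinear Shannon limit at $37.1$ dB. It is exactly optimal from $47.0$ dB on, where it gives $8.30$ bits.

A first-order model describes a fiber only when $\eta P^2$ is small, and in this example $\eta P^2=1$ at $34.1$ dB. Regime (d) should thus be read as a statement about the model. In contrast, as $P_*/\sigma^2\to\infty$, the entire range $\eta P^2\le1$ falls within regime (c).

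\section{Summary and Conclusions}

For the FWM channels of Definition~\ref{def:channel}, Gaussian inputs with interference treated as noise achieve the capacity region up to a gap that vanishes with the number of users. Lattice codes, pumps, satellites, and multiuser detection bring no further gain in this limit. For the uniform Kerr channel with many users, the questions of \cite{agrell} have the following answers.
\begin{itemize}
\item The GN formula is the capacity per user of a static, memoryless channel when $P\le P_*/2$ and $P_*\ge60\sigma^2$.
\item For large $P_*/\sigma^2$, power beyond $P_*$ gives asymptotically no gain as long as $P=o(P_*^2/\sigma^2)$, even with synchronized, phase-locked users. Above the threshold in Theorem~\ref{th:capacity}(d), the capacity is $\frac12\log(1+2P/\sigma^2)$ and grows without bound.
\item In these three regimes, a common input distribution is asymptotically optimal among all codes.
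\end{itemize}

Outside the three regimes, the capacity is determined only within one bit. We conjecture, but have not proved, that $C=\Cenv$ everywhere. The exponent $\alpha$ obtained from the proof is small, so the results are asymptotic in $k$. They do not cover dispersive memory, cross-phase modulation, or higher orders of the nonlinearity.

\end{document}
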